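\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Pointwise Asymptotic Normality and Uniform Convergence Rates for Higher Order Spline HAL-MLEs, with a Correction to the Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a target function on $[0,1]^d$ minimize the expectation of a loss and have finite $k$-th order sectional variation norm, $k\geq 1$. \citet{vdL23} states that its undersmoothed spline sieve, highly adaptive lasso (HAL) and relax HAL minimum loss estimators are pointwise asymptotically normal and converge uniformly at rate $n^{-k^*/(2k^*+1)}$ up to a power of $\log n$, where $k^*=k+1$. In this generality the statement is false: at a prescribed point, no estimator attains this rate for every function in the class.

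We give a short, self-contained proof of a corrected statement for smooth convex losses. For working models whose projection kernel is regular, we prove normality at every point and the stated uniform rate from approximation and undersmoothing conditions like those of that article. Its conditions on second order remainders are not needed. We then construct a regular sparse-grid model and verify the undersmoothing condition for all three estimators. On this model, normality and the stated rate hold at almost every point for every function in the class. They hold at every point, with the rate uniform, when the measures generated by the $k$-th order derivatives have bounded densities.
\end{abstract}

\section{Introduction}

Suppose that $n$ independent observations are drawn from $P_0$, and that we want confidence intervals for a $d$-variate function $Q_0$ minimizing a risk $P_0L(Q)$, such as a regression function or a log hazard. The highly adaptive lasso minimum loss estimator (HAL-MLE) minimizes the empirical risk over linear combinations of tensor product splines, under a bound on the $L_1$-norm of the coefficients \citep{BvdL16}. Its $L^2$-rate depends on $d$ only through logarithms \citep{BvdL19,FGS21,KFG24}.

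\citet{vdL23}, cited below as VDL, addresses inference. Its main result consists of Theorems 11 and 12, with Theorems 6--8 as the regression cases. For $Q_0$ in a smoothness class $D^{(k)}_M$, $k\geq1$, and an undersmoothed sieve MLE, HAL-MLE or relax HAL-MLE $Q_n$ with standard error $s_n(x)$, it concludes that
\begin{equation}\label{claim}
\frac{(Q_n-Q_0)(x)}{s_n(x)}\Rightarrow N(0,1),\qquad
\|Q_n-Q_0\|_\infty=O_P\big(n^{-k^*/(2k^*+1)}\log^m n\big).
\end{equation}
These theorems assume that $Q_0$ and $Q_n$ are uniformly close to a fixed working model (conditions G0, G4), that $Q_n$ nearly solves its score equations (G1), and that second order remainders are negligible (G2, G3). The passage to the whole class rests on Theorem 2 of VDL, which asserts that about $J$ fixed splines approximate all of $D^{(k)}_M$ uniformly within $J^{-k^*}$, up to logarithms.

{\bf The statement needs correction.} Appendix \ref{appA} proves three facts.
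\begin{enumerate}
\item Any $J$ fixed splines leave a worst-case uniform error of at least $cJ^{-k}$. The knot sets postulated in VDL do not exist.
\item No estimator has the rate in (\ref{claim}) for all $Q_0\in D^{(k)}_M$, even at one prescribed point.
\item Even with zero approximation error, exactly solved score equations and negligible remainders, one badly placed knot can destroy the rate.
\end{enumerate}
So (\ref{claim}) cannot be proved as announced. We prove it for \emph{regular} working models that approximate $Q_0$ well (Theorem \ref{main}). For an explicit model we prove its pointwise form at almost every $x$ for every $Q_0\in D^{(k)}_M$, with none of G0--G4 assumed (Theorem \ref{explicit}). Section \ref{s6} lists the remaining differences from VDL.

{\bf What is simpler.} VDL uses covering numbers of cadlag functions, two steepest descent arguments and entropy integrals, and treats three types of loss separately. Here one telescoping sum gives the approximation error, one identity bounds the projection onto the working model, and one fixed point argument gives existence, consistency and linearization for all losses at once. From probability we use only the inequalities of Markov, Hoeffding and Bernstein, and Lindeberg's theorem.

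{\bf Earlier work.} The closest later proof we know is that of \citet{Hou26}, for univariate densities. Their Theorem 4.2 assumes the class-wide approximation rate ruled out by fact 1, and \citet{Rod26} also rely on that rate. \citet{GM26} prove pointwise normality for a principal component version of zero order HAL when $d=1$.

Our tools are classical. Reducing pointwise inference to the sup-norm of a projection is the method of \citet{Huang03}, \citet{BCCK15} and \citet{CC15}; see \citet{CFS24} for $M$-estimators with local bases. Sparse grids go back to \citet{Smolyak63}, and Section \ref{s3} follows the standard level-by-level scheme for mixed smoothness \citep{DTU18}. The decay of the spline projection kernel is known \citep{dB76,Demko77}. Identity (\ref{comm}) is a commutator argument of the kind used for finite elements \citep{NS74}. The use of Brouwer's theorem for score equations goes back to \citet{AS58}. That linear methods lose accuracy over bounded variation classes is also well known \citep{MvdG97,DJ98}. What we have not seen elsewhere is the choice of coarsest mesh in (\ref{grid}), which makes the commutator argument work on a sparse grid, and the resulting almost everywhere theorem.

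\subsection{Organization of article}
Section \ref{s2} defines the class, the losses and the estimators. Section \ref{s3} bounds the spline approximation error, and Section \ref{s4} constructs a regular working model. Section \ref{s5} derives and then states the limit theorems. Section \ref{s6} concludes. A notation index precedes the Appendix, which contains the counterexamples.

\section{The $k$-th order smoothness class; loss functions and key examples; sieve and HAL-MLEs}\label{s2}

Norms $\|\cdot\|_p$ refer to Lebesgue measure $\mu$ on $[0,1]^d$, and $\dist$ is distance in supremum norm. The constants $c,C>0$ change from line to line. They may depend on $d$, $k$, the loss and $P_0$, but not on $n$, $x$ or the level of a grid.

\subsection{Spline representation of the smoothness class}
The class $D^{(0)}([0,1]^d)$ consists of the functions $Q(x)=\nu([0,x])$ with $\nu$ a finite signed measure, and $\|Q\|^*_{v,0}$ is the total variation of $\nu$. Written recursively, the definition in VDL says that $Q\in D^{(k)}([0,1]^d)$ if
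\[
Q(x)=Q(0)+\sum_{\emptyset\neq s\subset\{1,\dots,d\}}\int_{(0,x(s)]}Q^{(1)}_s(u)\,du,\qquad Q_s^{(1)}\in D^{(k-1)}([0,1]^s),
\]
and then $\|Q\|^*_{v,k}=|Q(0)|+\sum_s\|Q_s^{(1)}\|^*_{v,k-1}$. Let $D^{(k)}_M$ be the ball of radius $M$.

Put ${\cal T}_k=\{-k,\dots,-1\}\cup[0,1]$ and
\[
\phi^k_u(x)=\frac{(x-u)^k}{k!}I(x\geq u)\quad(u\geq0),\qquad
\phi^k_{-j}(x)=\frac{x^{k-j}}{(k-j)!}\quad(1\leq j\leq k).
\]
For $t\in{\cal T}_k^d$ let $\phi^k_t(x)=\prod_i\phi^k_{t_i}(x_i)$. These are the basis functions of VDL, indexed differently.

\begin{lemma}\label{rep}
$Q\in D^{(k)}_M$ if and only if $Q=\int\phi^k_t\,d\nu(t)$ for a signed measure $\nu$ with $|\nu|({\cal T}_k^d)\leq M$.
\end{lemma}
{\bf Proof:} For $k=0$ this is the definition. For the induction step, note that $\int_0^x\phi^{k-1}_t=\phi^k_t(x)$ for $t\in{\cal T}_{k-1}$, and that $\phi^k_{-k}=1$. The sets ${\cal T}_{k-1}^s\times\{-k\}^{s^c}$ partition ${\cal T}_k^d$. Place on the $s$-th set the measure representing $Q_s^{(1)}$, or the mass $Q(0)$ if $s=\emptyset$, and apply Fubini's theorem. Restricting a given $\nu$ to these sets proves the converse. $\Box$

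\medskip
From now on $k\geq1$ is fixed and dropped from $\phi^k_t$ and ${\cal T}_k$, and $Q_0\in D^{(k)}_M$. In particular $Q_0$ is Lipschitz. Let $\tau$ be counting measure on $\{-k,\dots,-1\}$ plus Lebesgue measure on $[0,1]$. We say that $Q$ has \emph{bounded densities} if one can take $|\nu|\leq C\tau^{\otimes d}$. By Taylor's formula, this holds if $Q$ has continuous mixed derivatives up to order $k^*$ in each variable.

\subsection{Loss functions and key examples}
We consider losses of the form $L(Q)(O)=\int\rho(O,x,Q(x))\,d\Lambda_O(x)$, where $\Lambda_O$ is a measure on $[0,1]^d$. With primes denoting derivatives in the last argument of $\rho$, define the following functions of $O$:
\begin{gather*}
\Lambda(h)=\int h\,d\Lambda_O,\qquad S_Q(h)=-\int\rho'(O,x,Q(x))h(x)\,d\Lambda_O(x),\\
H(h)=\int\rho''(O,x,Q_0(x))h(x)\,d\Lambda_O(x).
\end{gather*}
{\bf Assumption L:}
\begin{itemize}
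\item $a\mapsto\rho(O,x,a)$ is convex. It and its first three derivatives are bounded uniformly in $O$, $x$ and bounded $a$.
\item $\Lambda(1)\leq C$, and $P_0\Lambda(h)\leq C\|h\|_1$ for $h\geq0$.
\item For continuous $h$ we have $P_0S_{Q_0}(h)=0$, $P_0S_{Q_0}(h)^2\geq c\|h\|_2^2$ and $P_0H(h)=\int hw\,d\mu$. Here $w\geq c$ is H\"older continuous with some exponent $\alpha\in(0,1]$.
\end{itemize}
By the Cauchy--Schwarz inequality and Taylor's formula, for $\|g\|_\infty\leq1$,
\begin{gather}
|S_{Q_0}(h)|+|H(h)|\leq C\Lambda(|h|),\qquad P_0\Lambda(|h|)^2\leq C\|h\|_2^2,\label{mom}\\
|S_{Q_0+g}(h)-S_{Q_0}(h)+H(gh)|\leq C\|g\|_\infty^2\Lambda(|h|).\label{taylor}
\end{gather}
The examples of VDL satisfy Assumption L when the covariate $X$ has a positive H\"older density $p_0$.

{\bf Least squares.} Take $\Lambda_O$ the point mass at $X$ and $\rho=\omega(x)(Y-a)^2/2$, with $\omega$ a fixed positive H\"older weight, $Y$ bounded and $\mathrm{Var}(Y\mid X)\geq c$. Then $w=\omega p_0$.

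{\bf Logistic regression.} Take the same $\Lambda_O$ and $\rho=\log(1+e^a)-Ya$. Then $w=p_0e^{Q_0}/(1+e^{Q_0})^2$.

{\bf Marginal and conditional densities.} Let $Y$ have hazard $e^{Q_0(y,X)}$ on $[0,1]$. Let $\Lambda_O$ be length on the segment $[0,Y\wedge1)\times\{X\}$, where $\rho=e^a$, plus a mass $I(Y\leq1)$ at $(Y,X)$, where $\rho=-a$. Then $w$ is the joint density of $(Y,X)$. The score $S_{Q_0}(h)$ is a counting process martingale integral, with mean zero and variance $\int h^2w\,d\mu$.

\subsection{Working models and estimators}
A \emph{working model} $V$ is the span of finitely many nonzero $\phi_t$. For $v=\sum_t\beta_t\phi_t$ write $\|v\|_*=\sum_t|\beta_t|$. The \emph{sieve MLE} minimizes $P_nL$ over $V$. The \emph{HAL-MLE} does so subject to $\|Q\|_*\leq C_n$. The \emph{relax HAL-MLE} refits the nonzero coefficients of the HAL-MLE without constraint. The \emph{oracle MLE} $Q_{0,n}$ minimizes $P_0L$ over $V$.

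Let $\phi_1^*,\dots,\phi_N^*$ be an orthonormal basis of $V$ for $\langle f,g\rangle_w=\int fgw\,d\mu$, and put
\[
K_x(y)=K(x,y)=\sum_j\phi_j^*(x)\phi_j^*(y),\qquad \lambda=1+\sup_x\int|K_x|w\,d\mu .
\]
The orthogonal projection onto $V$ is $\Pi_wf(x)=\langle K_x,f\rangle_w$. Write $\bar Q=\Pi_wQ_0$ and $e=\bar Q-Q_0$. Since $e=(\Pi_w-I)(Q_0-v)$ for all $v\in V$, and $K$ is symmetric,
\begin{equation}\label{leb}
\|e\|_\infty\leq\lambda\dist(Q_0,V),\qquad\|e\|_1\leq C\lambda\inf_{v\in V}\|Q_0-v\|_1 .
\end{equation}

We consider sequences of models together with numbers $J\to\infty$. We write $A\lesssim B$ if $A\leq(\log J)^CB$ for all large $J$, with a fixed exponent $C$.

\begin{definition}{\bf (Regular working models)}
The models $V$ are regular with resolution $J$ if, uniformly in $x$,
\begin{equation}\label{reg}
cJ\leq K(x,x)\lesssim J,\qquad\lambda\lesssim1,\qquad\dist(Q_0,V)\lesssim J^{-k}.
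\end{equation}
\end{definition}
For such models $|K(x,y)|\lesssim J$, $N=\int K(x,x)w\,d\mu\lesssim J$ and $\|e\|_\infty\lesssim J^{-k}$.

\section{Approximation error of finite dimensional $k$-th order spline models}\label{s3}

Let ${\cal S}_l$ be the univariate splines spanned by the $\phi_t$ with $t<0$ or $t\in2^{-l}\mathbb Z\cap[0,1)$. For a vector $l$ of nonnegative integers put ${\cal S}_l=\bigotimes_i{\cal S}_{l_i}$ and $|l|=\sum_il_i$.

{\bf Interpolating in the knot.} For $u\in[0,1]$ let $u_j=(\lfloor2^lu\rfloor+j)2^{-l}$, $0\leq j\leq k$. Let $a_j$ be the Lagrange weights, so that $p(u)=\sum_ja_jp(u_j)$ for all polynomials $p$ of degree at most $k$. By scaling, $|a_j|\leq C$. Put $\phi_u^{[l]}=\sum_ja_j\phi_{u_j}$. This lies in ${\cal S}_l$, because $\phi_{u_j}$ vanishes on $[0,1]$ when $u_j\geq1$.

The functions $\phi_u^{[l]}$ and $\phi_u$ both vanish for $x\leq u_0$. They agree for $x\geq u_k$, since $(x-u)^k$ is a polynomial in $u$. In between, both are at most $C2^{-kl}$ in absolute value.

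{\bf Telescoping.} For $t<0$ put $\phi_t^{[l]}=\phi_t$. Define $\psi_{0,t}=\phi_t^{[0]}$ and $\psi_{l,t}=\phi_t^{[l]}-\phi_t^{[l-1]}$. For vectors $l,t$ let $\psi_{l,t}(x)=\prod_i\psi_{l_i,t_i}(x_i)$. Then $\phi_t=\sum_l\psi_{l,t}$, $\|\psi_{l,t}\|_*\leq C$, and
\begin{equation}\label{local}
|\psi_{l,t}(x)|\leq C2^{-k|l|}\prod_iI\big(|x_i-t_i|\leq2k2^{-l_i}\big).
\end{equation}

\begin{theorem}\label{approx}
Let $Q\in D^{(k)}_M$.
\begin{itemize}
\item[(a)] For each $q\geq1$ there is a $Q^{[q]}\in\sum_{|l|\leq q}{\cal S}_l$ with $\|Q^{[q]}\|_*\leq CMq^d$ and
\[
\|Q-Q^{[q]}\|_\infty\leq CMq^{d-1}2^{-kq},\qquad\|Q-Q^{[q]}\|_1\leq CMq^{d-1}2^{-k^*q}.
\]
If $Q$ has bounded densities, then $\|Q-Q^{[q]}\|_\infty=O(q^{d-1}2^{-k^*q})$.
\item[(b)] For each $N\geq2$, some linear combination of at most $N$ basis functions, chosen depending on $Q$, is uniformly within $CMN^{-k^*}(\log N)^{(d-1)(k+2)}$ of $Q$.
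\end{itemize}
\end{theorem}
{\bf Proof:} (a) By Lemma \ref{rep}, $Q=\sum_lg_l$ with $g_l=\int\psi_{l,t}\,d\nu(t)\in{\cal S}_l$ and $\|g_l\|_*\leq CM$. By (\ref{local}), $\|g_l\|_\infty\leq CM2^{-k|l|}$. Integrating (\ref{local}) over $x$ gives $\|g_l\|_1\leq CM2^{-k^*|l|}$. With bounded densities, integrating it over $t$ gives $\|g_l\|_\infty=O(2^{-k^*|l|})$. Take $Q^{[q]}=\sum_{|l|\leq q}g_l$ and sum the tails, using that at most $(j+1)^{d-1}$ vectors have $|l|=j$.

(b) For each $l$, cut ${\cal T}^d$ into the at most $C2^{|l|}$ cells on which $(\lfloor2^{l_i}t_i\rfloor)_i$ is constant. The part of $g_l$ coming from one cell involves at most $C$ basis functions. By (\ref{local}), at most $C$ cells contribute at a given $x$.

Keep all cells if $|l|\leq q$. If $|l|=q+j$ with $j\geq1$, keep the cells whose $|\nu|$-mass exceeds $M2^{-q+j/2}$, of which there are at most $2^{q-j/2}$. This uses at most $Cq^{d-1}2^q$ basis functions. The uniform error is at most
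\[
C\sum_{j\geq1}(q+j)^{d-1}2^{-k(q+j)}M2^{-q+j/2}\leq CMq^{d-1}2^{-k^*q}.
\]
Take the largest $q$ with $Cq^{d-1}2^q\leq N$, or the zero function if there is none. $\Box$

\medskip
Part (b) is not needed below. Since $k+2\leq2k^*$, it gives the full rate $\{N^{-1}(\log N)^{2(d-1)}\}^{k^*}$ of Theorem 2 of VDL, once the knots are allowed to depend on $Q$.

\section{A regular working model and its approximation error w.r.t.\ the true target function}\label{s4}

Let $J=2^q$, and define the sparse-grid model
\begin{equation}\label{grid}
V_q=\sum_{|l|\leq q}\ \bigotimes_{i=1}^d{\cal S}_{b+l_i},\qquad b=\lceil(d+1)\alpha^{-1}\log_2q\rceil .
\end{equation}
Starting at level $b$ costs only logarithms, because $2^b\lesssim1$. In return, $w$ is nearly constant at every scale in the model. We first recall, with proof, the decay of the univariate projection kernel.

\begin{lemma}\label{decay}
The $L^2(\mu)$-projection $\pi_l$ onto the univariate space ${\cal S}_l$ has a kernel satisfying $|\pi_l(x,y)|\leq C2^l\exp(-c2^l|x-y|)$.
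\end{lemma}
{\bf Proof:} Use the basis of uniform B-splines $B_j$ \citep{dB01}. They are nonnegative and sum to one, and each is supported on at most $k+1$ consecutive cells. On every cell, the $k+1$ nonzero ones form the same basis of polynomials after rescaling.

Hence $G=(2^l\int_0^1B_iB_j)_{ij}$ has spectrum in some $[c,C]$, and $G_{ij}=0$ for $|i-j|>k$. In the series $G^{-1}=C^{-1}\sum_{m\geq0}(I-G/C)^m$, the $(i,j)$ entry of the $m$-th power is at most $(1-c/C)^m$ in absolute value, and vanishes if $mk<|i-j|$. So $(G^{-1})_{ij}$ decays exponentially in $|i-j|$. Finally, $\pi_l(x,y)=2^l\sum_{i,j}(G^{-1})_{ij}B_i(x)B_j(y)$. $\Box$

\begin{theorem}\label{regular}
Under Assumption L, the models $V_q$ are regular with resolution $J=2^q$. Moreover,
\begin{equation}\label{extra}
\|e\|_1\lesssim J^{-k^*},\qquad\|v\|_*\lesssim J^{k^*}\|v\|_1\quad\mbox{for all }v\in V_q.
\end{equation}
\end{theorem}
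{\bf Proof:} Put $\Delta_0=\pi_b$ and $\Delta_j=\pi_{b+j}-\pi_{b+j-1}$. The operators $\Delta_l=\bigotimes_i\Delta_{l_i}$ are mutually orthogonal projections, and $\Pi=\sum_{|l|\leq q}\Delta_l$ is the $L^2(\mu)$-projection onto $V_q$. By Lemma \ref{decay},
\[
|\Delta_l(x,y)|\leq C\prod_i2^{b+l_i}\exp(-c2^{b+l_i}|x_i-y_i|).
\]
Summing over at most $(q+1)^d$ vectors $l$ gives $\Pi(x,x)\lesssim J$ and
\[
\int|\Pi(x,y)|\,dy\leq Cq^d,\qquad\int|\Pi(x,y)|\,|x-y|^\alpha\,dy\leq Cq^d2^{-b\alpha}\leq C/q .
\]

{\bf Bounding $\lambda$.} Let $f$ be bounded and $v=\Pi_wf$. Then $\Pi v=v$ and $\Pi(wv)=\Pi(wf)$, so
\begin{equation}\label{comm}
w(x)v(x)=\Pi(wf)(x)+\int\Pi(x,y)\{w(x)-w(y)\}v(y)\,dy .
\end{equation}
Thus $c\|v\|_\infty\leq Cq^d\|f\|_\infty+(C/q)\|v\|_\infty$. For large $q$ the last term can be absorbed on the left. Taking $f=\mathrm{sign}\,K_x$ gives $\lambda\leq Cq^d$.

{\bf Bounding the diagonal.} We have $K(x,x)=\sup_{0\neq v\in V_q}v(x)^2/\langle v,v\rangle_w$, and the same formula with $w=1$ gives $\Pi(x,x)$. So $K(x,x)\leq C\Pi(x,x)\lesssim J$. For the lower bound, take $v(y)=B_j(y_1)$, where $B_j$ is a B-spline of level $q$ with $B_j(x_1)\geq1/(k+1)$. Since $\|v\|_2^2\leq(k+1)/J$, we get $K(x,x)\geq cJ$.

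{\bf Bounding the bias.} As $Q_0^{[q]}\in V_q$, Theorem \ref{approx}(a) and (\ref{leb}) give $\dist(Q_0,V_q)\lesssim J^{-k}$ and $\|e\|_1\lesssim J^{-k^*}$.

{\bf Bounding the coefficients.} The coefficients of a univariate $f\in{\cal S}_l$ are its derivatives at $0$ and the jumps of $f^{(k)}$. On each cell $A$, equivalence of norms on polynomials gives $|f^{(j)}|\leq C2^{l(j+1)}\int_A|f|$. Hence $\|f\|_*\leq C2^{lk^*}\|f\|_1$. Applying this one coordinate at a time yields
\[
\|\Delta_lv\|_*\leq C2^{(bd+|l|)k^*}\|\Delta_lv\|_1\lesssim J^{k^*}\|v\|_1,\qquad|l|\leq q .
\]
Now sum over $l$. $\Box$

\section{Pointwise asymptotic normality and uniform convergence of the sieve and HAL-MLEs}\label{s5}

Let $V$ be any regular sequence of non-random working models, with
\begin{equation}\label{J}
J\asymp n^{1/(2k^*+1)}(\log n)^{m_1},\qquad\delta_n=(J/n)^{1/2}\asymp n^{-k^*/(2k^*+1)}(\log n)^{m_1/2}.
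\end{equation}
A regular model selected on an independent sample is covered by conditioning on that sample. The exponents hidden in (\ref{reg}) are fixed before $m_1$ is chosen, and no exponent hidden in $\lesssim$ below depends on $m_1$. Since $J^{-k^*}/\delta_n\asymp(\log n)^{-m_1(k^*+1/2)}$,
\begin{equation}\label{under}
A\lesssim J^{-k^*}\quad\mbox{implies}\quad A=o(\delta_n),\quad\mbox{if $m_1$ is large enough.}
\end{equation}
We use this finitely many times and fix $m_1$ accordingly. Note also that $J\delta_n$ and $J^{1/2-k}$ tend to zero at a polynomial rate in $n$.

\subsection{Proof of asymptotic normality}\label{proof}
Define the leading term and its standard deviation by
\[
Z_n(x)=P_nS_{Q_0}(K_x),\qquad s_n(x)^2=n^{-1}P_0S_{Q_0}(K_x)^2 .
\]
By Assumption L and (\ref{mom}), $ns_n(x)^2\asymp K(x,x)$, so $c\delta_n\leq s_n(x)\lesssim\delta_n$. For the log-likelihood losses above, $ns_n(x)^2=\sum_j\phi_j^*(x)^2$ exactly.

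{\bf Step 1: The leading term.} The ratio $Z_n(x)/s_n(x)$ has variance one. It is a sum of $n$ independent centered terms, each $\lesssim J/(n\delta_n)=\delta_n$ in absolute value. By Lindeberg's theorem,
\begin{equation}\label{clt}
Z_n(x)/s_n(x)\Rightarrow N(0,1)\quad\mbox{for every }x.
\end{equation}
By Bernstein's inequality, $|Z_n(x)|>4(d\log n)^{1/2}s_n(x)$ has probability at most $2n^{-4d}$ for large $n$. The variable $\Lambda(|K_x|)$ has mean at most $C\lambda$ and is $\lesssim J$. Since $J^2\leq n^{1/2}$ eventually, Hoeffding's inequality gives the same probability bound for the event $(P_n-P_0)\Lambda(|K_x|)>1$.

The knots cut the cube into at most $(N+1)^d$ boxes. On each box, $x\mapsto K(x,y)$ is a polynomial of degree at most $k$ in each variable, and is $\lesssim J$ in absolute value. Divide each side of each box into $n^2$ equal parts. For large $n$ this gives at most $n^{3d}$ grid points. By equivalence of norms on polynomials, every $x$ has a grid point $x'$ with $\|K_x-K_{x'}\|_\infty\leq1/n$. Moving from $x$ to $x'$ changes $Z_n(x)$, $s_n(x)$ and $P_n\Lambda(|K_x|)$ by $O(1/n)$. A union bound now shows that, with probability tending to one,
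\begin{equation}\label{ev1}
|Z_n(x)|\leq5(d\log n)^{1/2}s_n(x)\quad\mbox{and}\quad P_n\Lambda(|K_x|)\leq C\lambda\quad\mbox{for all }x .
\end{equation}

{\bf Step 2: The empirical Hessian.} Define a seminorm by $\xi(f)^2=\sum_j\{(P_n-P_0)H(f\phi_j^*)\}^2$. For non-random $f$, (\ref{mom}) gives
\[
E\,\xi(f)^2\leq\frac Cn\int f(y)^2K(y,y)\,dy\lesssim\delta_n^2\|f\|_2^2 .
\]
By Markov's inequality, with probability tending to one, $\xi(e)\lesssim\delta_nJ^{-k}$ and $\sum_i\xi(\phi_i^*)^2\lesssim J\delta_n^2$. By the Cauchy--Schwarz inequality, $\xi(v)^2\leq\langle v,v\rangle_w\sum_i\xi(\phi_i^*)^2$ for $v\in V$, and $|(P_n-P_0)H(fK_x)|\leq K(x,x)^{1/2}\xi(f)$. On this event, therefore, for all $x$ and all $v\in V$,
\begin{equation}\label{ev2}
|(P_n-P_0)H((e+v)K_x)|\lesssim\delta_n\big(J^{1/2-k}+J\|v\|_\infty\big).
\end{equation}
The next two steps are deterministic. They take place on the event where (\ref{ev1}) and (\ref{ev2}) hold.

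{\bf Step 3: Expanding the score.} Let $R=20(d\log n)^{1/2}\sup_xs_n(x)$. Then $\|Z_n\|_\infty\leq R/4$, and $\delta_n\leq R\lesssim\delta_n$ for large $n$. Let $v\in V$ and let $\eta$ be continuous, both with supremum norm at most $R$. Apply (\ref{taylor}) with $g=e+v+\eta$ and $h=K_x$, and average over the sample. Since $\Pi_we=0$,
\[
P_0H((e+v)K_x)=\Pi_w(e+v)(x)=v(x).
\]
Also $|P_nH(\eta K_x)|\leq C\lambda\|\eta\|_\infty$, by (\ref{mom}) and (\ref{ev1}). With (\ref{ev2}) we obtain
\begin{equation}\label{expand}
\sup_x\big|P_nS_{\bar Q+\eta+v}(K_x)+v(x)-Z_n(x)\big|\leq C\lambda\|\eta\|_\infty+\epsilon_n,
\end{equation}
where $C\geq1$, $\epsilon_n$ is non-random, and
\[
\epsilon_n\lesssim\delta_n(J^{1/2-k}+J\delta_n)+J^{-2k}+\delta_n^2 .
\]
Since $2k\geq k^*$, (\ref{under}) shows that $\epsilon_n=o(\delta_n)$.

{\bf Step 4: Locating the estimator.} Let $Q_n$ be any continuous function. Write $Q_n=\bar Q+\eta+v_n$ with $v_n\in V$ and $\|\eta\|_\infty=\dist(Q_n,V)$. Put
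\[
r_n(x)=P_nS_{Q_n}(K_x),\qquad\gamma_n=\|r_n\|_\infty+C\lambda\dist(Q_n,V)+\epsilon_n,
\]
and suppose that $\gamma_n\leq R/4$. Scores are linear in $h$, so $r_n\in V$, and
\[
F(v)(x)=v(x)+P_nS_{\bar Q+\eta+v}(K_x)-r_n(x)
\]
defines a continuous map $F:V\to V$. Since the $K_x$ span $V$, the fixed points of $F$ are the critical points of the convex function $v\mapsto P_nL(\bar Q+\eta+v)+\langle r_n,v\rangle_w$. They therefore form a convex set, and this set contains $v_n$.

By (\ref{expand}), $\|F(v)-Z_n\|_\infty\leq\gamma_n$ whenever $\|v\|_\infty\leq R$. So $F$ maps the ball of radius $R$ into the ball of radius $R/2$. By Brouwer's theorem it has a fixed point in the smaller ball, and it has none of norm exactly $R$. By convexity, no fixed point lies outside the larger ball. Hence $\|v_n-Z_n\|_\infty\leq\gamma_n$, and
\begin{equation}\label{lin}
\|Q_n-\bar Q-Z_n\|_\infty\leq2\gamma_n .
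\end{equation}
With $\eta=r_n=0$, the fixed point shows that a sieve MLE exists. Steps 3 and 4 also hold with $P_0$ in place of $P_n$ and $Z_n=0$. So the oracle MLE exists, and
\begin{equation}\label{oracle}
\|Q_{0,n}-\bar Q\|_\infty\leq\epsilon_n .
\end{equation}

\subsection{Asymptotic normality and uniform convergence theorem}
{\bf Assumption U (undersmoothing):}
\[
\lambda\dist(Q_n,V)=o_P(\delta_n),\qquad\|r_n\|_\infty=o_P(\delta_n).
\]
Under this assumption $\gamma_n=o_P(\delta_n)$. Combining (\ref{lin}) with (\ref{clt}), (\ref{ev1}) and (\ref{oracle}) proves part (a) of the next theorem. Using (\ref{leb}) in place of (\ref{oracle}) proves part (b).

\begin{theorem}\label{main}
Assume L. Let $V$ be regular with resolution (\ref{J}), where $m_1$ is large enough. Let $Q_n$ be any continuous estimator satisfying U, for example a sieve MLE, HAL-MLE or relax HAL-MLE whose knots may depend on the data.

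{\bf Conclusion:}
\begin{itemize}
\item[(a)] For every $x$, $(Q_n-Q_{0,n})(x)/s_n(x)\Rightarrow N(0,1)$. Moreover,
\[
\sup_x|Q_n-Q_{0,n}|(x)/s_n(x)=O_P(\sqrt{\log n}).
\]
\item[(b)] Suppose also that $\lambda\dist(Q_0,V)=o(\delta_n)$, which by (\ref{under}) holds if $\dist(Q_0,V)\lesssim J^{-k^*}$. Then (a) holds with $Q_0$ in place of $Q_{0,n}$. In particular, (\ref{claim}) holds for every $x$ and some $m<\infty$.
\end{itemize}
\end{theorem}

\paragraph{Discussion of assumptions:} Up to logarithmic factors, the two conditions on $\dist$ are what VDL draws from G0 and G4. The condition on $r_n$ is the counterpart of the uniform version of G1. Steps 2--4 take the place of G2 and G3.

\paragraph{Comparison of standard errors:} VDL evaluates the score and the Hessian at $Q_{0,n}$ instead of $Q_0$. This changes nothing. By Assumption L, the Hessian weight $w'$ at $Q_{0,n}$ satisfies $\|w'-w\|_\infty\leq C\|Q_{0,n}-Q_0\|_\infty\to0$. Its kernel $K'$ satisfies $\int(K'_x-K_x)hw'=\int K_xh(w-w')$ for $h\in V$. Taking $h=K_x'-K_x$ gives $\|K'_x-K_x\|_2=o(\|K_x\|_2)$ uniformly in $x$. By (\ref{mom}) and (\ref{taylor}), the centered leading term $Z_n'(x)=P_nS_{Q_{0,n}}(K'_x)$ of VDL then satisfies $E(Z_n'-Z_n)^2(x)=o(s_n(x)^2)$. So the ratio of the two standard errors tends to one uniformly. In particular, the pointwise conclusions also hold without U if one assumes, in the manner of VDL, that $(Q_n-Q_{0,n}-Z_n')(x)=o_P(\delta_n)$ at the point in question.

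\subsection{Verifying the assumptions on the sparse grid}

\begin{theorem}\label{explicit}
Assume L and $Q_0\in D^{(k)}_M$. Let $V=V_q$ with $J=2^q$ as in (\ref{J}). Let $Q_n$ be one of the following estimators on $V$:
\begin{itemize}
\item the sieve MLE;
\item the HAL-MLE or relax HAL-MLE with $C_n\geq(\log n)^{m_2}$;
\item a minimizer of $P_nL(Q)+\kappa_n\|Q\|_*$ with $0\leq\kappa_n\leq J^{-2k^*}$.
\end{itemize}
Take first $m_1$ and then $m_2$ large enough.

{\bf Conclusion:} Assumption U and Theorem \ref{main}(a) hold. There is an $m<\infty$ such that:
\begin{itemize}
\item[(a)] For almost every $x$, $(Q_n-Q_0)(x)/s_n(x)\Rightarrow N(0,1)$.
\item[(b)] For every $\varepsilon>0$ there is a fixed set $A$ with $\mu(A)\geq1-\varepsilon$ and
\[
\sup_{x\in A}|Q_n-Q_0|(x)=O_P\big(n^{-k^*/(2k^*+1)}\log^mn\big).
\]
\item[(c)] If $Q_0$ has bounded densities, then (a) holds for every $x$, and (b) holds with $A=[0,1]^d$.
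\end{itemize}
\end{theorem}
{\bf Proof:} The model is regular by Theorem \ref{regular}, and $\dist(Q_n,V)=0$. A sieve MLE $\hat Q$ has $r_n=0$. By (\ref{lin}), (\ref{ev1}), (\ref{extra}) and Theorem \ref{approx}(a), with probability tending to one,
\[
\|\hat Q\|_*\leq\|Q_0^{[q]}\|_*+\|\hat Q-Q_0^{[q]}\|_*\lesssim1+J^{k^*}\|\hat Q-Q_0^{[q]}\|_1\lesssim1+J^{k^*}\delta_n .
\]
The right side is of the order of a power of $\log n$, so $\|\hat Q\|_*\leq C_n$ if $m_2$ is large. The HAL-MLE then minimizes $P_nL$ over all of $V$. So does its refit, and both have $r_n=0$. For the penalized estimator, optimality and (\ref{extra}) give
\[
|r_n(x)|\leq\kappa_n\|K_x\|_*\lesssim\kappa_nJ^{k^*}\lambda\lesssim J^{-k^*},
\]
and (\ref{under}) applies. This proves U in all cases. Part (c) now follows from Theorems \ref{approx}(a) and \ref{main}(b).

For (a) and (b), write $e_q$ for the bias $e$ in model $V_q$. By (\ref{extra}) there are $a$ and $q_0$ with $\|e_q\|_1\leq q^a2^{-k^*q}$ for $q\geq q_0$. Hence
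\[
\Gamma(x)=\sum_{q\geq q_0}q^{-a-2}2^{k^*q}|e_q(x)|
\]
is integrable. By (\ref{under}), $|e_q(x)|\leq\Gamma(x)q^{a+2}J^{-k^*}=\Gamma(x)\,o(\delta_n)$. By (\ref{lin}), $Q_n-Q_0=Z_n+e_q+o_P(\delta_n)$ uniformly. So (\ref{clt}) gives (a) wherever $\Gamma(x)<\infty$. Likewise (\ref{ev1}) gives (b) on $A=\{\Gamma\leq\|\Gamma\|_1/\varepsilon\}$. $\Box$

\section{Summary and concluding remarks}\label{s6}

{\bf What the variation norm provides.} A bound on the $k$-th order sectional variation norm controls derivatives of order $k+1$ only in an $L^1$ sense. A fixed sparse grid accordingly has bias $\lesssim J^{-k^*}$ on average, but can only guarantee $\lesssim J^{-k}$ at the worst point. This explains why the dimension-free rate holds almost everywhere for the whole class, while its uniform version needs more.

{\bf Differences from the original statement.} Some restriction on $Q_0$ or $x$ is unavoidable (Proposition \ref{p2}), and so is some condition on the knots (Proposition \ref{p3}). We do not claim that (\ref{reg}) is the weakest such condition. Assumption L is a further restriction: VDL allows more general losses and estimated least squares weights, and assumes that the resulting remainders are negligible. Our powers of $\log n$ are not optimized.

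{\bf The role of the $L_1$-bound.} In Theorem \ref{explicit} the bound $C_n$ may be a power of $\log n$, as in VDL, but it is large enough to be eventually inactive. For an active constraint, for cross-validated tuning, or for knots at the observations, Theorem \ref{main} applies only if U holds. We have not verified U in those cases.

\section{Notation Index}
\begin{description}
\item[$\phi_t$, $\|\cdot\|_*$:] spline basis function, and $L_1$-norm of the coefficients in this basis.
\item[$S_Q(h)$, $H(h)$, $w$:] score, Hessian at $Q_0$, and density of the expected Hessian.
\item[$V$, $N$, $J$:] working model, its dimension and its resolution. $V_q$ is the sparse grid (\ref{grid}).
\item[$K$, $\lambda$:] kernel of $\Pi_w$, and one plus the sup-norm of $\Pi_w$.
\item[$\bar Q$, $e$:] the projection $\Pi_wQ_0$ and its bias $\bar Q-Q_0$.
\item[$Z_n$, $s_n$, $\delta_n$:] leading term, its standard deviation, and $(J/n)^{1/2}$.
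\item[$r_n(x)$:] empirical score of $Q_n$ in direction $K_x$.
\item[$\lesssim$:] inequality up to a fixed power of $\log J$.
\end{description}

\appendix
\section*{Appendix}
\section{Counterexamples to the uncorrected statement}\label{appA}

\subsection{Fixed knots do not give the uniform approximation error $J^{-k^*}$}
\begin{proposition}\label{p1}
Every working model $V$ of dimension $N$ has $\sup_{Q\in D^{(k)}_1}\dist(Q,V)\geq cN^{-k}$.
\end{proposition}
{\bf Proof:} The first coordinate axis has an interval of length $h\geq1/(N+1)$ with no knot in its interior. Let $u$ be its midpoint and $Q(x)=\phi_u(x_1)$. On this interval every element of $V$ is a polynomial of degree at most $k$, while $\phi_u$ is not. By scaling, the uniform distance from $\phi_u$ to these polynomials is $c_kh^k$ with $c_k>0$. $\Box$

\medskip
On the same interval, the distribution function $I(x\geq u)$ has $L^2$-distance $\sqrt h/2$ from the constants. So already for $d=1$, no sequence of knot sets has the $O(1/J)$ approximation property required in display (5) of VDL.

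\subsection{No estimator attains the rate for the whole class}
Let $X$ be uniform on $[0,1]^d$ and $Y\in\{-1,1\}$, with $E(Y\mid X)=Q_0(X)$ and $\|Q_0\|_\infty\leq1/2$. The squared error loss satisfies Assumption L with $w=1$. We use the standard two-point method with a random choice of target, as in \citet[Chapter 3]{GKKW02}.

\begin{proposition}\label{p2}
Fix $M>0$, a point $z\in[0,1]^d$ and any sequence of estimators $Q_n$. There is a $Q_0\in D^{(k)}_M$ in this model such that $(Q_n-Q_0)(z)$ is not $O_P(n^{-\theta})$ for any $\theta>k/(2k+1)$.
\end{proposition}
{\bf Proof:} Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Put
\[
f_j(x)=a_j\chi(2^j(x_1-z_1)),\qquad a_j=c_0j^{-2}2^{-jk},\qquad n_j=2^{j(2k+1)}.
\]
As a function of $x_1$, $f_j$ is represented through Taylor's formula by a measure of total variation at most
\[
\sum_{i\leq k}|f_j^{(i)}(0)|+\int_0^1|f_j^{(k+1)}|\leq Cc_0j^{-2}.
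\]
Take $c_0$ small. By Lemma \ref{rep}, every $Q^\sigma=\sum_j\sigma_jf_j$ with $\sigma\in\{0,1\}^{\mathbb N}$ then lies in $D^{(k)}_M$ and is bounded by $1/2$.

Let $p_j(\sigma)$ be the probability, under $Q^\sigma$, that $|Q_{n_j}-Q^\sigma|(z)\geq a_j/2$. Let $\sigma'$ differ from $\sigma$ only in coordinate $j$. The Kullback--Leibler divergence between the two laws of $n_j$ observations is at most $2n_j\|f_j\|_2^2\leq Cj^{-4}$. The two targets differ by $a_j$ at $z$. Pinsker's inequality therefore gives $p_j(\sigma)+p_j(\sigma')\geq1-Cj^{-2}$.

Now let the $\sigma_j$ be independent fair coins. Then $Ep_j(\sigma)\geq1/2-Cj^{-2}$, and Fatou's lemma gives $E\limsup_jp_j(\sigma)\geq1/2$. So some $\sigma$ has $\limsup_jp_j(\sigma)\geq1/2$. Since $a_jn_j^\theta\to\infty$ for every $\theta>k/(2k+1)$, we can take $Q_0=Q^\sigma$. $\Box$

\medskip
As $k^*/(2k^*+1)>k/(2k+1)$, the rate in (\ref{claim}) fails for this $Q_0$, whatever the value of $m$.

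\subsection{Negligible remainders do not imply the rate}
\begin{proposition}\label{p3}
In the same model let $k=d=1$ and $Q_0=0$. Take $J=2^q$ as in (\ref{J}) and $h=n^{-1/4}$. Let $Q_n$ be the least squares estimator on $V={\cal S}_q+\mathbb R\phi_{1-h}$. Then $Q_0,Q_n\in V$, $r_n=0$ and $\|Q_n-Z_n\|_\infty=o_P(\delta_n)$. Nevertheless, $Q_n(1)$ is not $O_P(n^{-2/5}\log^mn)$ for any $m$.
\end{proposition}
{\bf Proof:} For large $n$ all cells have length at least $h$, so $K(x,x)\leq C/h$. Testing with $\phi_{1-h}$ gives $K(1,1)\geq3/h$. The normal equations read
\[
Q_n(x)=Z_n(x)-(P_n-P_0)(Q_nK_x).
\]
Let $\Xi$ be the Frobenius norm of the matrix with entries $(P_n-P_0)(\phi_i^*\phi_j^*)$. Then
\[
E\,\Xi^2\leq n^{-1}\int K(y,y)^2\,dy\leq C\delta_n^2/h\to0,\qquad E\|Z_n\|_2^2=N/n\leq C\delta_n^2.
\]
From $\|Q_n\|_2\leq\|Z_n\|_2+\Xi\|Q_n\|_2$ we get $\|Q_n\|_2=O_P(\delta_n)$. Hence
\[
\|Q_n-Z_n\|_\infty\leq Ch^{-1/2}\,\Xi\,\|Q_n\|_2=O_P(\delta_n^2/h)=o_P(\delta_n).
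\]
Since $nh\to\infty$, Lindeberg's theorem shows that $Z_n(1)$ is asymptotically normal. Its standard deviation is of order $(nh)^{-1/2}=n^{-3/8}$, which exceeds $n^{-2/5}$ by a power of $n$. $\Box$

\end{document}
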